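\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\naturals}{\mathbb{N}}
\newcommand{\uball}{\mathbb{B}}
\newcommand{\mli}{\mathop{\mu\text{-}\mathrm{liminf}}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Borel complexity of Rockafellar's dual representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Rockafellar's dual representation of integral functionals on $C([0,1];\reals^d)$ when the integrand is the indicator of an inner semicontinuous closed convex-valued mapping, given by a sequence of continuous selections. The validity of the representation is shown to be a $\Pi^0_{2d+1}$-complete property of the sequence. Thus a necessary and sufficient condition built from countable quantifiers needs $2d+1$ of them. The underlying property, that continuous almost everywhere selections are selections, is not Borel in any infinite-dimensional separable Banach space.
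\end{abstract}

\section{Introduction}

Let $\mu$ be the Lebesgue measure on $T=[0,1]$, let $C$ be the Banach space of continuous functions from $T$ to $\reals^d$, and let $M$ be its dual, the space of $\reals^d$-valued Borel measures. For an inner semicontinuous mapping $S$ with nonempty closed convex values, put
\begin{align*}
C(S)&:=\{y\in C\mid y_t\in S_t\text{ for all }t\},\\
C_\mu(S)&:=\{y\in C\mid y_t\in S_t\ \mu\text{-a.e.}\}.
\end{align*}
The integral functional $I_h(y)=\int h_t(y_t)d\mu$ of the indicator $h=\delta_S$ is the indicator of $C_\mu(S)$. Its dual representation in the sense of Rockafellar~\cite{roc71} reads
\begin{equation}\label{eq:rep}
I_h^*(\theta)=\int\sigma_{S}(d\theta/d|\theta|)\,d|\theta|\qquad\forall\theta\in M,
\end{equation}
where $\sigma$ stands for the support function. The right side equals $\sigma_{C(S)}(\theta)$ by \cite[Theorem~6]{roc71}, so \eqref{eq:rep} holds exactly when $C_\mu(S)=C(S)$.

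Perkki\"o \cite[Corollary~6]{per17} characterized the dual representation for general convex normal integrands; see \cite{pp18,pt18} for stochastic versions. For $h=\delta_S$, his domain condition is the equality $C_\mu(S)=C(S)$, which refers to all continuous functions. Section~4 of \cite{per17} gives sufficient conditions in terms of $S$ itself, namely $\mu$-continuity, $\mu$-fullness and the outer $\mu$-regularity of \cite{per14}. The last one is also necessary when the values of $S$ have interior points. We ask how simple a necessary and sufficient condition can be without that restriction.

We describe $S$ by a sequence of continuous selections and prove that \eqref{eq:rep} is a $\Pi^0_{2d+1}$-complete property of the sequence. In other words, \eqref{eq:rep} can be expressed by $2d+1$ alternating quantifiers over countable sets, applied to basic open or closed conditions, and not by fewer. The same holds for the test at the single point $t=0$. Likewise, a formula that gives $I_h^*$ for every $S$, starting from continuous functions of the data, has to nest at least $2d+1$ countable suprema, infima or limits. In infinite dimensions, no Borel condition is equivalent to $C_\mu(S)=C(S)$.

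The lower bounds apply to any such condition or formula for general integrands, since these include indicators. The matching upper bounds are proved for indicators only. Conditions that quantify over all real $t$ fall outside the count, and they need not be Borel at all. We show that outer $\mu$-regularity is not Borel when $d\ge2$, and that none of the three conditions above is then necessary.

Bouchitt\'e and Valadier \cite{bv88} represent conjugates of integral functionals in great generality, through essential suprema over continuous functions. The work closest to ours is that of Brown \cite{bro89}, who decides the existence of continuous selections by iterating the inner limit. Our upper bound rests on his theorem. Examples that require many iterations are known for his procedure and for the related Glaeser refinements \cite{bro89,kz07}. They concern one particular procedure and leave open whether another one could be shorter. We know of no earlier lower bound for \eqref{eq:rep} that is independent of the procedure. The cost of two Borel classes per iteration parallels the theorem of Cenzer and Mauldin \cite{cm83} on Cantor--Bendixson derivatives.

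Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:main} contains the main results, whose key step is Lemma~\ref{lem:trade}: one additional coordinate can do the work of two quantifiers. Section~\ref{sec:outer} deals with the sufficient conditions of \cite{per14,per17} and Section~\ref{sec:inf} with infinite dimensions.

\section{Essential selections and the Borel hierarchy}\label{sec:upper}

This section fixes the description of the mappings and bounds the complexity of $C_\mu(S)$ from above. We write $\naturals=\{0,1,\dots\}$, $S^{-1}(A):=\{t\mid S_t\cap A\neq\emptyset\}$ and
\[
\liminf S_t:=\{x\mid S^{-1}(A)\text{ is a neighborhood of $t$ for every open }A\ni x\}.
\]
The mapping $S$ is {\em inner semicontinuous} (isc) if $S_t\subseteq\liminf S_t$ for all $t$. By Michael's theorem \cite[Theorem~3.2$''$]{mic56}, an isc mapping from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection through every point of its graph.

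An element $s=(s^n)$ of the Polish space $\cS:=C^\naturals$ {\em represents} the mapping
\[
S_t:=\cl\co\{s^n_t\mid n\in\naturals\}.
\]
This mapping is isc. Conversely, by Michael's theorem, every isc mapping $S$ with nonempty closed convex values is represented by any dense sequence in $C(S)$. From now on, $S$ is the mapping represented by $s$. We are interested in the sets
\begin{align*}
\cR&:=\{s\in\cS\mid C_\mu(S)=C(S)\},\\
\cR_0&:=\{s\in\cS\mid y_0\in S_0\ \ \forall y\in C_\mu(S)\}.
\end{align*}
The function $(s,t,x)\mapsto\dist(x,S_t)$ is an infimum of continuous functions, so it is upper semicontinuous. The same is true of $(s,t)\mapsto\dist(P,S_t)$ for a fixed nonempty set $P$.

In a Polish space, $\Sigma^0_1$ is the class of open sets, $\Pi^0_n$ consists of the complements of $\Sigma^0_n$ sets, and $\Sigma^0_{n+1}$ of the countable unions of $\Pi^0_n$ sets. These classes are closed under finite unions and intersections, and $\Delta^0_n:=\Sigma^0_n\cap\Pi^0_n$ is an algebra. Let $\Omega:=\{0,1\}^\naturals$. A $\Pi^0_n$ set is {\em $\Pi^0_n$-complete} if every $\Pi^0_n$ subset of $\Omega$ is its preimage under some continuous function. It is then not in $\Sigma^0_n$, because $\Omega$ has subsets in $\Pi^0_n\setminus\Sigma^0_n$; see \cite[Section~22]{kec95}.

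Given a nondegenerate compact interval $I\subseteq T$ and a nonempty compact convex $B\subset\reals^d$, let $\cE(I,B)$ be the set of those $s\in\cS$ for which some continuous $y:I\to B$ satisfies $y_t\in S_t$ a.e.\ on $I$.

\begin{lemma}\label{lem:local}
If $B$ has dimension $m$, then $\cE(I,B)$ is $\Pi^0_{2m+2}$.
\end{lemma}

\begin{proof}
Let $\cP$ consist of the nonempty intersections of $B$ with closed rational balls, and $\cO$ of the nonempty intersections of $I$ with open rational intervals. For $P\in\cP$, put
\[
E(P):=\{t\in I\mid S_t\cap P=\emptyset\}=\bigcup_j\{t\in I\mid\dist(P,S_t)\ge2^{-j}\}.
\]
For $O\in\cO$, Fatou's lemma shows that $\mu\{t\in O\mid \dist(P,S_t)\ge2^{-j}\}$ is upper semicontinuous in $s$. Hence $\{s\mid\mu(E(P)\cap O)>0\}$ is $\Sigma^0_2$.

Let $N$ be the union of those sets $E(P)\cap O$ that are null. Define $F_t:=S_t\cap B$ on $I\setminus N$ and $F_t:=B$ on $N$. Put $F^0:=F$, $F^{k+1}:=\liminf F^k$ and
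\[
E^k(P):=\{t\in I\mid F^k_t\cap P=\emptyset\}.
\]
Then $E^0(P)=E(P)\setminus N$, and this set meets $O$ if and only if $\mu(E(P)\cap O)>0$.

A continuous $y:I\to B$ lies in $S$ a.e.\ if and only if it is a selection of $F$. One direction holds because $N$ is null. For the other, if $y_t\notin F_t$, there are $P\in\cP$ and $O\in\cO$ with $t\in E^0(P)\cap O$ and $y(O)\subseteq P$. Then $y$ is outside $S$ on $E(P)\cap O$, a set of positive measure. By Lemma~\ref{lem:brown} in the appendix, it follows that $s\in\cE(I,B)$ if and only if $E^m(B)=\emptyset$.

As $B\in\cP$ and $I\in\cO$, it remains to show that
\begin{equation}\label{eq:ind}
\{s\mid E^k(P)\cap O\neq\emptyset\}\in\Sigma^0_{2k+2}\qquad\forall P\in\cP,\ O\in\cO.
\end{equation}
The case $k=0$ was settled above. A point $x\in B$ is outside $F^{k+1}_t$ if and only if $t\in\cl E^k(P')$ for some $P'\in\cP$ that is a neighborhood of $x$ in $B$. Since $P$ is compact, this gives
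\[
E^{k+1}(P)=\bigcup\bigcap_{i=1}^l\cl E^k(P_i),
\]
where the union runs over all finite families $P_1,\dots,P_l\in\cP$ whose interiors in $B$ cover $P$. Thus $E^{k+1}(P)$ meets $O$ if and only if there are such a family and a set $J=I\cap[p,q]\subseteq O$, with $p,q$ rational, for which $J\cap\bigcap_i\cl E^k(P_i)\ne\emptyset$. By compactness of $J$, the last condition says that, for every $j$, some $O'\in\cO$ of length less than $2^{-j}$ meets $J$ and every $E^k(P_i)$. If \eqref{eq:ind} holds for $k$, this condition is $\Pi^0_{2k+3}$. A countable union then gives \eqref{eq:ind} for $k+1$.
\end{proof}

Since $S$ comes with a continuous selection, sets $B$ of dimension at most $d-1$ turn out to be enough.

\begin{theorem}\label{thm:upper}
For every open $U\subseteq C$, the set $\{s\in\cS\mid C_\mu(S)\cap U\neq\emptyset\}$ is $\Sigma^0_{2d+1}$.
\end{theorem}

\begin{proof}
The function $s\mapsto(s^n-s^0)_n$ is continuous and it translates $C_\mu(S)$ by $-s^0$. Since $\{(u,v)\mid u+v\in U\}$ is a countable union of open rectangles, it suffices to work in the subspace of $\cS$ where $s^0=0$. There $0\in S_t$ for all $t$. We may also assume that $U$ is an open ball with center $z$ and radius $\epsilon$.

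Call $(I,B)$ admissible if $I\subseteq T$ is a nondegenerate compact rational interval, $B=\prod_i[p_i,q_i]$ is a rational box with $p_i=q_i$ for at least one $i$, and $|z_t-x|<\epsilon$ for all $t\in I$ and $x\in B$. We claim that $C_\mu(S)$ meets $U$ if and only if $s\in\bigcap_j\cE(I_j,B_j)$ for finitely many admissible pairs such that the interiors of the $I_j$ in $T$ cover $T$. The theorem follows from this, because each $\cE(I_j,B_j)$ is $\Pi^0_{2d}$ by Lemma~\ref{lem:local}.

Given such pairs, a partition of unity glues the local functions into an element of $C_\mu(S)\cap U$. Conversely, let $y\in C_\mu(S)\cap U$ and $t\in T$. By compactness, it is enough to find an admissible $(I,B)$ such that $I$ is a neighborhood of $t$ and $s\in\cE(I,B)$. If $y_t=0$, take $B=\{0\}$ and $I$ small. Otherwise $e_i\cdot y_t\neq0$ for some coordinate vector $e_i$. Choose a rational $c$ with $c/(e_i\cdot y_t)\in(0,1)$ so close to $1$ that $y':=cy/(e_i\cdot y)$ satisfies $|y'_t-z_t|<\epsilon$. Near $t$, the function $y'$ is continuous, it lies in $S$ a.e., and its $i$-th coordinate equals $c$. A small box around $y'_t$ in the hyperplane $\{x_i=c\}$ and a small $I$ have the required properties.
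\end{proof}

\section{The complexity of the dual representation}\label{sec:main}

This section shows that the bound of Theorem~\ref{thm:upper} is attained. We first encode Borel sets by linear equations for continuous functions on the ternary Cantor set $H\subset T$, and then turn the equations into a set-valued mapping.

\begin{definition}
A {\em system of order $n$ in $\reals^d$} is a sequence $(t_k,v_k,P_k)_{k\in\naturals}$, where $t_k\in H$, $v_k\in\reals^d\setminus\{0\}$ and $P_k$ is a $\Pi^0_n$ subset of $\Omega$. The points $t_k$ need not be distinct. A {\em solution at $a\in\Omega$} is a continuous $u:H\to\reals^d$ such that
\[
v_k\cdot u(t_k)=0\quad\text{whenever }a\in P_k.
\]
\end{definition}

The idea of the next lemma is to force a new coordinate to equal $\varphi\cdot u$, where $\varphi$ oscillates at $t_k$ in the direction $v_k$ when $a\in P_k$. Continuity of the new coordinate then imposes the old equations, although each value of $\varphi$ depends on $a$ in a simpler way than they do.

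\begin{lemma}\label{lem:trade}
Let $n\ge1$. For every system of order $n+2$ in $\reals^d$, there is a system of order $n$ in $\reals^{d+1}$ such that, at every $a\in\Omega$, deleting the last coordinate maps the solutions of the new system bijectively onto those of the old one.
\end{lemma}

\begin{proof}
We may assume that $|v_k|\le2^{-k}$. We use the standard fact that there are $\Delta^0_{n+1}$ sets $Q_{kj}$ with
\[
P_k=\{a\mid a\in Q_{kj}\text{ for infinitely many }j\}.
\]
To see this, write $P_k$ as the intersection of a decreasing sequence of $\Sigma^0_{n+1}$ sets, split each of them into countably many disjoint $\Delta^0_{n+1}$ sets, and list all the pieces.

Fix a dense sequence $(r_i)$ in $H$. For each point $t$ that occurs among the $t_k$, choose a sequence of disjoint nonempty clopen subsets of $H$ converging to $t$, in the sense that every neighborhood of $t$ contains all but finitely many of them. Split it into infinitely many infinite subsequences. Leave one of these unused, and assign a different one $(U_{kj})_j$ to each $k$ with $t_k=t$. After dropping finitely many terms, no $U_{kj}$ contains any of $r_0,\dots,r_k$. Define functions on $H$ by
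\[
\psi^a_k:=\sum_{j:\,a\in Q_{kj}}1_{U_{kj}},\qquad\varphi^a:=\sum_k\psi^a_kv_k.
\]
The function $\psi_k^a$ takes values in $\{0,1\}$ and is continuous at every point other than $t_k$. If $a\notin P_k$, it is continuous everywhere. The series for $\varphi^a$ converges uniformly.

The new equations, for $(u,u'):H\to\reals^d\times\reals$, are
\begin{equation}\label{eq:new}
u'(r_i)=\varphi^a(r_i)\cdot u(r_i)\qquad\forall i.
\end{equation}
The point $r_i$ belongs to finitely many $U_{kj}$. Hence $a\mapsto\varphi^a(r_i)$ takes finitely many values $w$, each on a $\Delta^0_{n+1}$ set. Write that set as a countable union of $\Pi^0_n$ sets $P$. The resulting triples $(r_i,(w,-1),P)$ form a system of order $n$ that is equivalent to \eqref{eq:new} at every $a$.

Let $u$ solve the old system at $a$. Each $\psi^a_k\,v_k\cdot u$ is continuous, since either $\psi^a_k$ is continuous or $v_k\cdot u(t_k)=0$. Thus $u':=\varphi^a\cdot u$ is continuous and satisfies \eqref{eq:new}. It is the only such function, as $(r_i)$ is dense.

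Conversely, let $(u,u')$ be a continuous solution of \eqref{eq:new}, let $a\in P_k$ and put $t:=t_k$. The function
\[
g:=u'-\sum_{l:\,t_l\neq t}\psi^a_l\,v_l\cdot u
\]
is continuous at $t$, and it agrees with $\sum_{l:\,t_l=t}\psi^a_l\,v_l\cdot u$ at every $r_i$. Approaching $t$ by points $r_i$ in the sets left unused for $t$, we get $g(t)=0$. Approaching $t$ by points $r_i$ in the infinitely many $U_{kj}$ with $a\in Q_{kj}$, we get $g(t)=v_k\cdot u(t)$. Hence $u$ solves the old system.
\end{proof}

The measure $\mu$ does not see equations on $H$, so we move them into the {\em gaps}, that is, the components of $T\setminus H$. Every neighborhood of a point of $H$ contains infinitely many gaps. Given a sequence $(t_k)$ in $H$, we can therefore choose nondegenerate compact intervals
\begin{equation}\label{eq:int}
I_{kj}\subseteq[t_k-2^{-k-j},\,t_k+2^{-k-j}],\qquad k,j\in\naturals,
\end{equation}
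that lie in pairwise different gaps. If points taken from pairwise different intervals converge, then the corresponding $t_k$ converge to the same limit. This has two consequences.
\begin{enumerate}
\item[(a)] For closed $Z\subseteq H$, the set $K(Z):=Z\cup\bigcup\{I_{kj}\mid t_k\in Z,\ j\in\naturals\}$ is compact.
\item[(b)] A continuous function $u$ from $H$ to a Banach space has a continuous extension to $T$ that equals $u(t_k)$ on every $I_{kj}$. Indeed, these values define a continuous function on $K(H)$, which we interpolate affinely.
\end{enumerate}

\begin{lemma}\label{lem:real}
For every system of order $1$ in $\reals^d$, there is a continuous function $a\mapsto s(a)$ from $\Omega$ to $\cS$ such that $s(a)$ represents
\[
S^a_t:=\begin{cases}
\{0\}&\text{if }t\in H,\\
v_k^\perp&\text{if $t\in I_{kj}$ and }a\in P_k,\\
\reals^d&\text{otherwise.}
\end{cases}
\]
Every $y\in C_\mu(S^a)$ satisfies $y_t\in S^a_t$ for $t\notin H$. The restrictions to $H$ of the elements of $C_\mu(S^a)$ are exactly the solutions at $a$.
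\end{lemma}

\begin{proof}
Let $\chi_{kj}$ be a continuous function that equals $1$ on $I_{kj}$ and vanishes outside the gap containing $I_{kj}$. Fix countable dense sets $D\subset\reals^d$ and $D_k\subseteq v_k^\perp$, and a compatible metric on $\Omega$, with $\dist(a,\emptyset):=1$. Let $s(a)$ list, in a fixed order, the functions
\[
\dist(\cdot,K(H))\,x,\qquad\chi_{kj}\,x',\qquad\dist(a,P_k)\,\chi_{kj}\,x,
\]
where $k,j\in\naturals$, $x\in D$ and $x'\in D_k$. Each of them depends continuously on $a$. Since the $P_k$ are closed, $s(a)$ represents $S^a$.

As $\mu(H)=0$, a continuous $y$ belongs to $C_\mu(S^a)$ if and only if $v_k\cdot y$ vanishes on all of $I_{kj}$ whenever $a\in P_k$. Letting $j\to\infty$, we see that $y|_H$ is then a solution. Conversely, (b) extends every solution to an element of $C_\mu(S^a)$.
\end{proof}

We can now prove the main theorem. Recall that $s\in\cR$ if and only if the representation \eqref{eq:rep} is valid for $h=\delta_S$.

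\begin{theorem}\label{thm:main}
For every $d\ge1$, the sets $\cR$ and $\cR_0$ are $\Pi^0_{2d+1}$-complete. Completeness is witnessed by mappings each of whose values is $\{0\}$, a linear hyperplane or $\reals^d$.
\end{theorem}

\begin{proof}
We have $s\notin\cR$ if and only if, for some $z$ in a fixed countable dense subset of $C$ and some rational $\epsilon>0$, the set $C_\mu(S)$ meets the open $\epsilon$-ball around $z$ and $\dist(z_t,S_t)\ge\epsilon$ for some $t$. The first condition is $\Sigma^0_{2d+1}$ by Theorem~\ref{thm:upper}. The second is closed, by upper semicontinuity and the compactness of $T$. Thus $\cR$ is $\Pi^0_{2d+1}$. The same argument with $t=0$ applies to $\cR_0$.

Let $A\subseteq\Omega$ be $\Pi^0_{2d+1}$. Write $A=\bigcap_iG_i$, where the $G_i$ decrease and $G_i=\bigcup_jP_{ij}$ with $P_{ij}\in\Pi^0_{2d-1}$. Let $(r_i)$ be a dense sequence in $H\setminus\{0\}$. The triples $(r_i,1,P_{ij})$ form a system of order $2d-1$ in $\reals$, which requires that $u(r_i)=0$ whenever $a\in G_i$. If $a\in A$, its only solution is zero. If $a\notin A$, only finitely many points are constrained, so there is a solution with $u(0)=1$.

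Applying Lemma~\ref{lem:trade} $d-1$ times, we get a system of order $1$ in $\reals^d$. It has only the zero solution when $a\in A$, and it has a solution with $e_1\cdot u(0)=1$ when $a\notin A$. Let $s(a)$ be given by Lemma~\ref{lem:real}. For $a\in A$, every element of $C_\mu(S^a)$ vanishes on $H$, so $s(a)\in\cR\subseteq\cR_0$. For $a\notin A$, we have $s(a)\notin\cR_0$. Hence $A$ is the preimage of both $\cR$ and $\cR_0$.
\end{proof}

The theorem also limits the formulas that could replace \eqref{eq:rep} when it fails. Continuous functions into $[-\infty,\infty]$ are said to be of {\em Baire class} $0$, and pointwise limits of sequences of class $n$ are of class $n+1$. A countable supremum or infimum raises the class by at most one. By the Lebesgue--Hausdorff theorem \cite[Section~24]{kec95}, a function on a Polish space is of class $n$ if and only if the preimages of open sets are $\Sigma^0_{n+1}$.

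\begin{corollary}\label{cor:baire}
For every $\theta\in M$, the function $s\mapsto I_{\delta_S}^*(\theta)$ is of Baire class $2d+1$ on $\cS$. If $\theta$ is the point mass at $0$ with value $e_1$, it is not of class $2d$.
\end{corollary}

\begin{proof}
We have $I_{\delta_S}^*(\theta)>c$ if and only if $C_\mu(S)$ meets the open set $\{y\mid\int y\,d\theta>c\}$. Theorem~\ref{thm:upper} thus gives the first claim. For the second, take $A\in\Pi^0_{2d+1}\setminus\Sigma^0_{2d+1}$ in the preceding proof. Since $C_\mu(S^a)$ is a linear space, $I^*_{\delta_{S^a}}(\theta)$ equals $0$ for $a\in A$ and $+\infty$ otherwise. If the function were of class $2d$, then $A$ would be $\Sigma^0_{2d+1}$.
\end{proof}

By contrast, the right side of \eqref{eq:rep} is lower semicontinuous in $s$, by Fatou's lemma, so it is of class $1$ in every dimension.

\begin{remark}
The growth with $d$ is not caused by the way the mappings are represented. Take the intervals $I_{kj}$ and the vectors $v_k$ used in the proof of Corollary~\ref{cor:baire}. For $b\in\Omega$, define $S$ as in Lemma~\ref{lem:real}, with ``$b_k=1$'' in place of ``$a\in P_k$''. The data is now just a list of which constraints are in force. The set of those $b$ for which \eqref{eq:rep} holds is not $\Sigma^0_{2d}$. Indeed, its preimage under $a\mapsto(1_{P_k}(a))_k$ is $A$, and this function pulls $\Sigma^0_n$ sets back to $\Sigma^0_{n+1}$ sets.
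\end{remark}

\begin{remark}
Values with empty interior are essential. Suppose that every $S_t$ has interior points, and let $y\in C_\mu(S)$ with $y_t\notin S_t$. By \cite[Theorem~5.9]{rw98}, some ball lies in $S_r$ for all $r$ near $t$. Taking convex combinations of this ball with $y$, we find a rational $x\notin S_t$ that lies in $S$ a.e.\ near $t$. Conversely, gluing such an $x$ to $s^0$ shows that $s\notin\cR$. Only the sets $\cE(I,\{x\})$ are needed here, so $\cR$ is $\Pi^0_3$ relative to these mappings, in every dimension.
\end{remark}

\section{Outer regularity and fullness}\label{sec:outer}

This section compares $\cR$ with the sufficient conditions of \cite{per14,per17}. Let $\mli S_t$ be the set of those $x$ such that, for every open $A\ni x$, the set $S^{-1}(A)$ has full measure in some neighborhood of $t$, which may depend on $A$. Clearly $y_t\in\mli S_t$ for all $y\in C_\mu(S)$ and $t\in T$. A closed-valued $S$ is {\em outer $\mu$-regular} if $\mli S_t\subseteq S_t$ for all $t$.

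A subset of a Polish space is {\em coanalytic} if its complement is a projection of a Borel set. Completeness is defined as before, and complete coanalytic sets are not Borel. A {\em tree} is a set $\Lambda\subseteq\naturals^{<\naturals}$ of finite sequences that is closed under taking initial segments. The trees form a closed subset of $\{0,1\}^{\naturals^{<\naturals}}$, and those without an infinite branch form a complete coanalytic set \cite[Theorem~27.1]{kec95}.

\begin{theorem}\label{thm:outer}
Let $d\ge2$. The set of those $s\in\cS$ for which $S$ is outer $\mu$-regular is complete coanalytic. Moreover, there are $s\in\cR$ for which $S$ is neither outer $\mu$-regular, $\mu$-full nor $\mu$-continuous in the sense of \cite{per17}.
\end{theorem}

\begin{proof}
The set of all $(s,t,x)$ with $x\in\mli S_t\setminus S_t$ is Borel, so the set in question is coanalytic. For the rest we may take $d=2$, by embedding the plane in $\reals^d$.

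For a finite binary word $w$, let $T_w$ be the corresponding interval in the construction of $H$. Choose disjoint nondegenerate compact intervals $I_w$ and $I'_w$ in the open middle third of $T_w$. Write $w=0^{n_1}1\cdots0^{n_l}1\,0^j$. Given a tree $\Lambda$, let $k(w)$ be the number of initial segments of $(n_1,\dots,n_l)$ that belong to $\Lambda$. This number does not decrease when $w$ is extended. Define
\[
S_t:=\begin{cases}
\{0\}&\text{if }t\in H,\\
\reals\,(1,0)&\text{if }t\in I_w,\\
\reals\,(1,2^{-k(w)})&\text{if }t\in I'_w,\\
\reals^2&\text{otherwise.}
\end{cases}
\]
Each $k(w)$ is a locally constant function of $\Lambda$. Using bump functions as in Lemma~\ref{lem:real}, we thus get a representation of $S$ that depends continuously on $\Lambda$. For $t\notin H$, we have $\mli S_t\subseteq S_t$.

Let $t\in H$ have the address $\xi\in\Omega$, so that $t\in T_{\xi|n}$ for all $n$. If $k(\xi|n)$ is bounded, then $S$ equals each of two fixed distinct lines on intervals converging to $t$, so $\mli S_t=\{0\}$. Suppose that $k(\xi|n)\to\infty$. For each $n$, a small neighborhood of $t$ meets $I_w\cup I'_w$ only if $w$ extends $\xi|n$. It follows that $(1,0)\in\mli S_t\setminus S_t$. The second case occurs for some $\xi$ if and only if $\Lambda$ has an infinite branch. This proves completeness.

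The first case occurs whenever $\xi$ is eventually zero, hence on a dense subset of $H$. Every $y\in C_\mu(S)$ therefore vanishes on $H$, so $C_\mu(S)=C(S)$ for every $\Lambda$. Thus a tree with an infinite branch gives an element of $\cR$ whose mapping is not outer $\mu$-regular.

Since $\mu$-continuity implies $\mu$-fullness \cite[proof of Theorem~8]{per17}, it remains to check that a $\mu$-full $S$ is outer $\mu$-regular. Given $t$, fullness provides a finer topology $\bar\tau$ with
\[
\bar\tau\text{-}\liminf(\bar\tau\text{-}\limsup S)_t\subseteq S_t,
\]
and a $\bar\tau$-open $O\ni t$ in which no nonempty $\bar\tau$-open set is null. Let $x\in\mli S_t$ and $\epsilon>0$. After shrinking $O$, the mapping $S$ meets the closed ball $\uball_\epsilon(x)$ at almost every point of $O$, hence on a $\bar\tau$-dense subset of $O$. The ball is compact, so $\bar\tau\text{-}\limsup S$ meets it at every point of $O$. As $\epsilon$ was arbitrary, the displayed inclusion gives $x\in S_t$.
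\end{proof}

\section{Infinite-dimensional ranges}\label{sec:inf}

The definitions of $\cS$ and $\cR$ make sense when $\reals^d$ is replaced by a separable Banach space $X$. By the separation theorem, $s\in\cR$ still means that $I_{\delta_S}^*=\sigma_{C(S)}$. This section shows that no Borel condition, even of transfinite rank, describes this property.

\begin{theorem}\label{thm:inf}
If $X$ is an infinite-dimensional separable Banach space, then $\cR$ is complete coanalytic.
\end{theorem}

\begin{proof}
The complement of $\cR$ is the projection of the Borel set of all $(s,y)$ with $\int\dist(y_t,S_t)d\mu=0<\max_t\dist(y_t,S_t)$, so $\cR$ is coanalytic.

Every infinite-dimensional Banach space contains a normalized basic sequence \cite[Theorem~1.a.5]{lt77}. Index one as $(e_\alpha)_{\alpha\in\naturals^{<\naturals}}$, let $Y$ be its closed span, and write $x^\alpha$ for the coordinates of $x\in Y$. We denote the length of $\alpha$ by $|\alpha|$ and its extension by an entry $i$ by $\alpha i$.

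Let $Z_m$ be the compact set of those points of $H$ whose expansion with ternary digits $0$ and $2$ has at most $m$ nonzero digits. Then $Z_0=\{0\}$, and $Z_{m+1}\setminus Z_m$ is countably infinite and dense in $Z_{m+1}$. Enumerate it as $(z_{mn})_{n\in\naturals}$. Given a tree $\Lambda$, we place at $z_{mn}$, for each $\alpha$ of length $m$, the equations
\begin{align}
x^\alpha&=2\sum_{i\le n}x^{\alpha i},\label{eq:child}\\
x^\alpha&=0.\label{eq:dead}
\end{align}
Equation \eqref{eq:child} is always in force, while \eqref{eq:dead} is in force only if $\alpha\notin\Lambda$. Enumerate all the equations, let $t_k$ be the location of the $k$-th one, and choose intervals $I_{kj}$ as in \eqref{eq:int}.

If the $k$-th equation is in force, let $S$ on every $I_{kj}$ be the hyperplane of $Y$ that it defines. At all other points outside $H$, let $S_t:=Y$. For $t\in H$, put
\[
S_t:=\{x\in Y\mid x^\alpha=0\text{ whenever }t\in Z_{|\alpha|+1}\}.
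\]
To represent $S$, take the functions from the proof of Lemma~\ref{lem:real}, with $Y$ in place of $\reals^d$, together with the rational multiples of
\[
\dist(\cdot,K(Z_{|\alpha|+1}))\,e_\alpha,\qquad\alpha\in\naturals^{<\naturals}.
\]
The latter are selections of $S$, because every equation involving $x^\alpha$ is located in $Z_{|\alpha|+1}$. By (a), they generate $S_t$ for $t\in H$. This representation depends continuously on $\Lambda$.

As in Lemma~\ref{lem:real}, the elements of $C_\mu(S)$ lie in $S$ everywhere outside $H$. Their restrictions to $H$ are exactly the continuous $u:H\to Y$ that satisfy each equation in force at its location. Thus $C_\mu(S)=C(S)$ if and only if, for every such $u$ and every $\alpha$,
\begin{equation}\label{eq:vanish}
u^\alpha=0\quad\text{on }Z_{|\alpha|+1}.
\end{equation}
We show that this happens if and only if $\Lambda$ has no infinite branch.

Suppose that \eqref{eq:vanish} fails for some $u$ and some $\alpha$ of length $m$. By density, $u^\alpha(z_{mn})\ne0$ for some $n$. Then $\alpha\in\Lambda$ by \eqref{eq:dead}, and $u^{\alpha i}(z_{mn})\neq0$ for some $i$ by \eqref{eq:child}. Since $z_{mn}\in Z_{m+2}$, \eqref{eq:vanish} fails for $\alpha i$ as well. Repeating the argument gives an infinite branch.

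Conversely, let $\beta=(\beta_0,\beta_1,\dots)$ be an infinite branch. Starting from $f_{-1}:=1$, use Tietze's theorem to choose continuous $f_m:H\to[0,1]$ with
\[
f_m=f_{m-1}\text{ on }Z_m,\qquad f_m(z_{mn})=0\text{ for }n<\beta_m.
\]
This is possible because the second requirement concerns finitely many points outside $Z_m$. The function
\[
u:=\sum_{m\ge0}2^{-m}f_m\,e_{\beta|m}
\]
is continuous and satisfies \eqref{eq:dead} for all $\alpha\notin\Lambda$. In \eqref{eq:child} at $z_{mn}$, both sides vanish unless $\alpha=\beta|m$ and $n\ge\beta_m$. In that case the equation reads $f_m(z_{mn})=f_{m+1}(z_{mn})$, which holds since $z_{mn}\in Z_{m+1}$. Finally, $u^\emptyset(0)=1$, so \eqref{eq:vanish} fails.
\end{proof}

\section{Appendix}

The following result is due to Brown \cite{bro89}. We give a proof, since the exact number of iterations matters in Lemma~\ref{lem:local}.

\begin{lemma}\label{lem:brown}
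Let $F$ map a metric space to closed convex, possibly empty, subsets of an $m$-dimensional affine space. Put $F^0:=F$ and $F^{k+1}:=\liminf F^k$. Then $F$ has a continuous selection if and only if $F^m_t\ne\emptyset$ for all $t$.
\end{lemma}

\begin{proof}
The values of $F^k$ are closed and convex, and they decrease with $k$. A continuous selection of $F$ on an open set is a selection of every $F^k$ there, which gives necessity. We prove sufficiency by induction on $m$, the case $m=0$ being trivial. By Michael's theorem, it is enough to show that $F^m$ is isc.

Let $v\in F^m_t$ and $\epsilon>0$. There is an open $O\ni t$ on which $F^{m-1}$ meets $\uball_\epsilon(v)$. We claim that $F^m$ also meets this ball everywhere on $O$. If it does not at some $r\in O$, choose a hyperplane $L$ that strictly separates $F^m_r$ from $\uball_\epsilon(v)$. Since $F^m_r\neq\emptyset$, there is an open $V$ with $r\in V\subseteq O$ on which $F^{m-1}$ has points strictly on both sides of $L$. The same is then true of $F^k$ for all $k\le m-1$.

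We have $F^k\cap L\subseteq(F\cap L)^k$ on $V$ for $k\le m-1$, by induction on $k$. Indeed, let $k\ge1$, $q\in V$ and $x\in F^k_q\cap L$. By convexity, $F^k_q$ has points on both sides of $L$ in any given open ball around $x$. So does $F^{k-1}_{q'}$ for all $q'$ near $q$, and the segment between two such points crosses $L$ within the ball. Hence $x\in\liminf(F^{k-1}\cap L)_q$, which gives the inductive step.

In particular, $(F\cap L)^{m-1}$ is nonempty-valued on $V$. As $L$ has dimension $m-1$, the mapping $F\cap L$ has a continuous selection on $V$. Its value at $r$ belongs to $F^m_r\cap L$, contrary to the choice of $L$.
\end{proof}

\end{document}
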